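# A Square-Root Barrier for Visibility-Aware Malware with an Unknown Spreading Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal policies for visibility-aware malware are computed from the rate at which its self-propagating variant spreads. We determine how much damage is lost when the attacker knows only an interval containing this rate. We consider $N$ homogeneously mixing nodes, of which $N^a$ are controlled by the attacker, who observes only their contacts. The horizon is between order $\log N$ and $\log^2N$, the utility grows like a power at low prevalence, and a fully visible infection is a net loss. With a known rate, the optimal expected damage tends to a positive constant. With an unknown rate and $a<1/2$, the best worst-case expected damage is polynomially small, and we find its exponent exactly. Feedback, coordination and halting do not improve this exponent. For $a>1/2$, feedback reduces the loss to at most a power of $\log N$, which we determine outside a discrete set of values of $a$.

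## I. Introduction

Malware that must stay hidden can fail by reaching too few machines or by reaching too many. Eshghi, Sarkar and Venkatesh [1], motivated by the discovery of Stuxnet, modeled this conflict with two variants. *Zombies* propagate on their own and are visible, while *passives* do neither. A small set of *germinators* decides which variant to hand out. They proved that in the mean-field limit an optimal attack switches once from zombies to passives. Their simulations showed little sensitivity to clock errors and to errors in the defender's estimates, and they concluded that such errors will not deter an attacker.

The switching time is computed from two rates. As noted in [1], the germinators can measure their own contact rate $\beta$. The zombies' rate $\gamma\beta$, however, governs encounters in which no germinator takes part. If zombies use a channel of their own, which [1] allows, this rate need not be known in advance, and an error in it is amplified exponentially.

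One would hope to improve the policies of [1] by letting the germinators learn $\gamma$ during the attack. We show how far such an improvement can go.

### A. Problem Description

We use a finite-population version of the model of [1], with $N$ nodes and $m=\lceil N^a\rceil$ germinators. The attacker knows only that $r=\gamma\beta$ lies in $[r_0,r_1]$. Otherwise she is stronger than in [1]: her germinators share all their observations instantly, and they may randomize, adapt and halt the zombies they meet. She maximizes her expected damage under the least favorable $r$. We call the resulting value $V_N$.

Two scales govern the problem. The germinators can change the number of zombies appreciably only while it is at most about $m$. They begin to meet zombies only when it is at least about $N/m$. They can therefore observe the epidemic before they lose control of it only if $m$ exceeds about $\sqrt N$.

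### B. Results

We assume that a network consisting entirely of zombies has negative utility, that the utility at low prevalence $y$ is of order $y^\alpha$, and that $(\log N)/r_0\le T\le\log^2N$ (§III). If $r$ is known, the optimal damage is then $K/r+o(1)$ for a constant $K>0$. If it is not, there are two regimes.

1. For $a<1/2$,
$$V_N=N^{-(1-a)\mu+o(1)},\qquad \mu=\min\Big\{\kappa\log\frac{r_1}{r_0},\ \alpha\Big(1-\frac{r_0}{r_1}\Big)\Big\},$$
where $\kappa\in(0,\alpha)$ is the root of an explicit transform of the utility. Any fixed uncertainty thus costs a power of $N$. A randomized open-loop policy attains the exponent.

2. For $a>1/2$, let $\chi=\log(r_1/r_0)/\log\frac a{1-a}$. If $\chi$ is not an integer,
$$V_N=\Theta\big((\log N)^{-\lfloor\chi\rfloor}\big).$$
If $\chi<1$, one policy asymptotically matches the informed attacker at every rate. Open-loop policies without halting still obey the polynomial law above.

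At $a=1/2$ and at integer $\chi$ we obtain bounds but not the exact order.

## II. Literature Review

The closest work is [1], from which we take the states, the actions and the objective. Its theorems concern known rates and a fixed fraction of germinators, and its experiments do not perturb the attacker's value of $\gamma$. Our results contradict neither. They limit how far its robustness conclusion extends when germinators are scarce. Related structural results for attacks [2], attack–defense games [3] and patching [4] are also proved for known rates.

In biological epidemics, Morris *et al.* [5] showed that optimal interventions are fragile to mistiming, and Wu and Fu [6] optimize interventions under parameter uncertainty by simulation. Hoffmann and Caramanis [7] prove that curing becomes much harder when node states are observed with noise. Here observations are exact but sparse, and the unknown is a rate. Self-stopping worms [8] limit their spread through decisions made at the infected hosts. The model of [1] deliberately excludes such decisions, and our bounds quantify a cost of that design. We know of no earlier minimax bound for this model.

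Several of our tools are classical. The approximation of an epidemic by a deterministic curve with a random delay is developed in [9], building on limit theorems such as [10]. The scale $\sqrt N$ appears through the birthday effect in the branching approximation of Ball and Donnelly [11]. Our coupling uses a similar collision count, but it must hold under feedback and have a *multiplicative* error. Averaging over a prior and comparing pairs of hypotheses are standard in minimax theory [12], and the single-crossing step is a basic device of total positivity [13]. Our random launch time resembles the randomized strategies of competitive analysis [14].

## III. System Model and Objective Formulation

### A. Finite SGZP model

Fix $a\in(0,1)$, $\beta>0$, $\pi\in[0,1]$ and $0<r_0<r_1$, and put $\rho=r_0/r_1$. There are $N$ labeled nodes. Of these, $m=\lceil N^a\rceil$ are germinators, and the others start susceptible. Two kinds of events are driven by independent Poisson clocks.

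- Each germinator, at rate $\beta$, *contacts* a uniformly random node. If the node is susceptible, the attacker may make it a zombie (a *seed*), make it passive, or leave it. If it is a zombie, she may try to halt it, which makes it passive with probability $\pi$.
- Each zombie, at rate $r\in[r_0,r_1]$, makes an *attempt* on a uniformly random node. A susceptible target becomes a zombie, and any other target is unaffected.

Let $S,Z,P$ be the fractions of susceptibles, zombies and passives, and let $z=NZ$. Their drift is that of the halting model of [1] with $G=m/N$ and $\gamma=r/\beta$. The horizon $T=T_N$ satisfies
$$(\log N)/r_0\le T\le\log^2N .$$

### B. Attack policies

At each contact the attacker learns the time, both labels, the state of the contacted node, and the outcome of her action. She does not observe attempts. A *policy* chooses each action as a measurable function of all observations so far and of private randomness. It may depend on every parameter except $r$.

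An *open-loop policy* draws a pair of functions $(u_Z,u_P)$ at random before time $0$. A susceptible contacted at time $t$ becomes a zombie with probability $u_Z(t)$ and a passive with probability $u_P(t)$, and no zombie is halted. This class contains all the no-halting controls of [1].

### C. Utility Function

As in [1], the damage is
$$J=\int_0^T\big(f(Z+P)-g(Z)\big)\,dt .$$
The functions $f$ and $g$ are continuous and nondecreasing on $[0,1]$ and vanish at $0$. We take $f$ concave, and $g$ convex and Lipschitz. With $L=f-g$, we assume:

- **(A1)** $L(1)<0$.
- **(A2)** There are $\alpha\in(0,1]$ and $c,C>0$ such that $cy^\alpha\le L(y)\le f(y)\le Cy^\alpha$ for all small $y$.

Examples are $(f,g)=(y,\lambda y^2)$ and $(\sqrt y,\lambda y)$ with $\lambda>1$. Assumption (A1) makes overspreading costly. Without it, as for the pair $(\sqrt y,0.7y)$ simulated in [1], $L$ is nonnegative everywhere and our results do not apply.

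Define
$$\sigma(s)=\frac1{1+e^{-s}},\qquad \psi(s)=L(\sigma(s)),\qquad \omega(s)=\min\{1,e^{\alpha s}\}.$$
Since $L$ is concave, there is an $s^*$ such that $\psi>0$ to its left and $\psi<0$ to its right. Moreover, $|\psi|\le C\omega$ everywhere, $\psi\ge c\omega$ on $(-\infty,s^*-1]$, and $\psi$ is bounded away from zero on $[s^*+\varepsilon,\infty)$ for each $\varepsilon>0$. Put
$$K=\int_{-\infty}^{s^*}\psi(s)\,ds,\qquad \Phi(k)=\int_{-\infty}^\infty\psi(s)e^{-ks}\,ds\quad(0<k<\alpha).$$
The function $e^{ks^*}\Phi(k)$ is continuous and strictly increasing. It tends to $-\infty$ as $k\downarrow0$ by (A1), and to $+\infty$ as $k\uparrow\alpha$ by (A2). We denote its unique zero by $\kappa$.

### D. Key observations

From now on $N$ is large. The positive constants $c,C$ may change from line to line. They may depend on the fixed parameters and on auxiliary exponents, but never on $N$, $r$ or the policy. We write $e_N$ for a quantity that is uniformly $O(N^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e_N$. Since $|J|\le CT$, such failures change expectations by $e_N$.

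We use Poisson tail bounds and the following inequality [15, Lemma 2.1]. If $M$ is a locally square-integrable martingale with $M_0=0$ and jumps of size at most $\delta$, then
$$\mathbb P\big(|M_t|\ge x\text{ and }\langle M\rangle_t\le v\text{ for some }t\big)\le2\exp\Big(-\frac{x^2}{2(v+\delta x)}\Big).\tag{1}$$
Every seed and every passive requires a contact. Hence, w.o.p.,
$$\text{the numbers of contacts, seeds and passives are at most }2\beta mT.\tag{2}$$

**Lemma 1.** *Fix $\eta>0$. Let $\theta$ be a stopping time and let $\nu(t)$ count the seeds made in $(\theta,t]$. Under any policy, w.o.p., if $\theta\le T$ and $n=z(\theta)\in[N^\eta,N^{1-\eta}]$, then for all $t\in[\theta,T]$,*
$$-N^{-c}\le\log\frac{Z(t)}{\sigma\big(r(t-\theta)-\log(N/n)\big)}\le N^{-c}+\frac{2\nu(t)}n .$$

*Proof.* Stop the process when $z$ first falls below $n/2$, and put $\xi=\log Z$. Seeds contribute to $\xi$ a nondecreasing term $H(t)\le2\nu(t)/n$. Infections have rate $rzS$ and raise $\xi$ by $\log(1+1/z)$. Halts have rate at most $\beta mz/N$ and lower $\xi$ by at most $2/z$. By (2), infections and halts together have drift
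$$r(1-e^\xi)+O(1/n+mT/N).$$
Their martingale part has jumps at most $4/n$ and predictable variation at most $CT/n$. By (1), its absolute value stays below $N^{-\eta/3}$ w.o.p. Thus
$$\xi(t)=\xi(\theta)+\int_\theta^t r(1-e^{\xi})\,dt'+H(t)+\Delta(t),\qquad|\Delta|\le\delta:=N^{-c}.$$

Let $\bar\xi$ solve $\bar\xi'=r(1-e^{\bar\xi})$ with $\bar\xi(\theta)=\xi(\theta)$, and set $v=\xi-\bar\xi-\Delta$. Then $v(\theta)=0$, $v$ has no downward jumps, and its drift $-r(e^\xi-e^{\bar\xi})$ is positive whenever $v<-\delta$. So $v\ge-\delta$. Similarly, $v-H$ is continuous and has negative drift whenever $v-H>\delta$. So $v-H\le\delta$. Therefore
$$-2\delta\le\xi-\bar\xi\le2\delta+H.$$
As $\bar\xi$ increases, the lower bound shows that the process is never stopped. Finally, $e^{\bar\xi(t)}=\sigma\big(r(t-\theta)-\log(N/n)+O(N^{-\eta})\big)$, and $\log\sigma$ is 1-Lipschitz. ∎

We next convert this into a statement about utility. By concavity, $f(\lambda y)$ lies between $f(y)$ and $\lambda f(y)$. Also, $g$ is Lipschitz, and both $\sigma$ and $f\circ\sigma$ are at most $C\omega$. Hence, if $|Z/\sigma(s)-1|\le\delta\le1$, then
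$$\begin{aligned}f(Z+P)-g(Z)&\ge\psi(s)-C\delta\omega(s),\\ f(Z+P)-g(Z)&\le\psi(s)+C\delta\omega(s)\quad\text{if also }P\le\delta\sigma(s).\end{aligned}\tag{3}$$

For $b\in(0,1)$, let $\theta_b$ be the first time that $z=\lceil N^b\rceil$, with $\theta_b=\infty$ if this never happens. Put
$$D_b=\max\{T-\theta_b,0\},\qquad\Lambda_b=(1-b)\log N .$$

**Lemma 2.** *Fix $b\in(a,1)$. Under any policy, w.o.p.,*
$$J\le\int_0^{D_b}(\psi+N^{-c}\omega)(rx-\Lambda_b)\,dx+CTN^{-\alpha(1-b)} .$$

*Proof.* Before $\theta_b$, (2) gives $Z+P\le2N^{b-1}$, which accounts for the last term. After $\theta_b$, the numbers of seeds and passives are at most $N^{b-c}$ by (2). Apply Lemma 1 and (3). ∎

Our attacks create no passives and halt no zombies. They consist of *bursts*. A burst of size $n$ at time $t_0$ seeds every susceptible contacted during $[t_0,t_0+n/(\beta m)]$.

**Lemma 3.** *Fix $\eta>0$. Suppose such an attack starts a burst of size $n\in[N^\eta,N^{a-\eta}]$ at a time $t_0\le T-1$ at which $z(t_0)\le nN^{-\eta}$. Both $n$ and $t_0$ may depend on the past. Put $\Lambda=\log(N/n)$. Then, w.o.p., $z<2n$ during the burst, and from its end until the next seed,*
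$$Z(t)=(1+O(N^{-c}))\,\sigma(r(t-t_0)-\Lambda).$$
*If there are no later seeds, the damage on $[t_0,T]$ is w.o.p. at least*
$$\int_0^{T-t_0}(\psi-N^{-c}\omega)(rx-\Lambda)\,dx-Ce^{-\alpha\Lambda}.\tag{4}$$

*Proof.* The number of contacts in the burst is Poisson with mean $n$, so it is $n+O(n^{2/3})$ w.o.p. Until $z$ reaches $2n$, the number of contacts with non-susceptibles is dominated by a Poisson variable of mean $n(m+2n)/N$. The number of infections is dominated by one of mean $2rn^2/(\beta m)$. Both are at most $nN^{-c}$ w.o.p. So $z$ stays below $2n$ and ends the burst at $n(1+O(N^{-c}))$. Lemma 1 gives the formula for $Z$.

During the burst the utility is $L(Z)\ge0$, and the corresponding part of the integral in (4) is $O(e^{-\alpha\Lambda})$. After the burst, apply (3). ∎

These lemmas give the value for an informed attacker:
$$\sup_{\text{policies}}\mathbb E_rJ=K/r+o(1).\tag{5}$$
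The upper bound is Lemma 2. For the lower bound, take $b<a$ and use one burst of size $N^b$ at time $T-(\Lambda_b+s^*)/r$.

### E. Problem statement

*Determine*
$$V_N=\sup_{\text{policies}}\ \inf_{r\in[r_0,r_1]}\mathbb E_rJ,$$
*and the corresponding value $V_N^{\rm ol}$ for open-loop policies.*

## IV. Structural Results

Both theorems assume the setting of §III, including (A1), (A2) and the bounds on $T$.

### A. Results below the square root (proved in §IV-C)

**Theorem 1.** *Let $\mu=\min\{\kappa\log(1/\rho),\ \alpha(1-\rho)\}$. If $a<1/2$, then*
$$V_N=N^{-(1-a)\mu+o(1)} .$$
*For every $a\in(0,1)$, $V_N^{\rm ol}=N^{-(1-a)\mu+o(1)}$.*

In terms of the germinator fraction, the value is $G^{\mu+o(1)}$. The term $\alpha(1-\rho)$ comes from planning for the fastest rate. The term $\kappa\log(1/\rho)$ comes from occasionally betting on a slower one. Since $\kappa<\alpha$, betting is better whenever the interval of rates is narrow enough.

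### B. Results at and above the square root (proved in Appendices A and B)

**Theorem 2.** *Let $1/2<a<1$ and $\chi=\log(1/\rho)/\log\frac a{1-a}$. Then*
$$c\,(\log N)^{-\lfloor\chi\rfloor}\le V_N\le C\,(\log N)^{-(\lceil\chi\rceil-1)} .$$
*The two orders agree unless $\chi$ is an integer. If $\chi<1$, one policy achieves $\mathbb E_rJ=K/r+o(1)$ uniformly on $[r_0,r_1]$. If instead $a=1/2$, then $V_N=O((\log N)^{-j})$ for every $j$.*

Feedback can absorb any uncertainty ratio below $a/(1-a)$. Each further factor of that size costs a factor of $\log N$.

### C. Proof of Theorem 1

#### 1) Proof methodology outline

Lemma 2 bounds the damage in terms of the single time $\theta_b$, for any $b>a$. The attacker would like this time to be earlier when $r$ is smaller. We first show that she cannot arrange this when $b<1-a$. We then average over a prior on $r$ to bound the damage of every policy. Finally, we give two matching attacks.

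#### 2) A faster epidemic cannot be made to arrive later

**Lemma 4.** *Let $r_0\le r\le r'\le r_1$ and $t\le T$.*

*(i) For fixed $b\in(0,1-a)$ and every policy,*
$$\mathbb P_{r'}(\theta_b\le t)\ge(1-N^{-c})\,\mathbb P_r(\theta_b\le t)-e_N .$$

*(ii) For every $b\in(0,1)$ and every open-loop policy, $\mathbb P_{r'}(\theta_b\le t)\ge\mathbb P_r(\theta_b\le t)$.*

The multiplicative form of (i) matters because we apply it to events of polynomially small probability.

*Proof.* (i) Put $n=\lceil N^b\rceil$. Run the *slow* system, with rate $r$, on $[0,T]$. Let $\mathcal F$ be generated by all its randomness, and let $U$ be the set of nodes that are ever contacted in it.

On top of this run, grow a set $X$ of *marked* nodes using fresh randomness. Each slow zombie makes extra attempts at rate $r'-r$. Each marked node that is not a slow zombie makes extra attempts at rate $r'$. Targets are uniform, and an unmarked target that is susceptible in the slow system becomes marked. Marks do not affect the slow system.

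Let $\zeta$ be the time of the first contact with a marked node. Before $\zeta$, define a *fast* system whose zombies are the slow zombies together with $X$, and whose passives are the slow passives. Each susceptible of the fast system is infected at rate $r'/N$ times the number of fast zombies. Every contact before $\zeta$ reaches an unmarked node, whose state is the same in both systems. The policy therefore receives the same observations and takes the same actions. From $\zeta$ on, including the action at $\zeta$, let the fast system follow its own rules. It then has law $\mathbb P_{r'}$.

Now condition on $\mathcal F$, and suppose that the slow run has $\theta_b\le t$ and $|U|\le2\beta mT$. Let $\tau$ be the earlier of $\theta_b$ and the time at which $|X|$ reaches $n$. Given $\mathcal F$ and the earlier marks, each new mark is uniform on the unmarked slow susceptibles. Up to time $\tau$ there are at least $N-m-2n-|U|\ge N/2$ of these. The conditional probability that some mark made by time $\tau$ lies in $U$ is thus at most
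$$2n|U|/N\le N^{a+b-1+o(1)}\le N^{-c}.$$
If no such mark lies in $U$, then $\zeta>\tau$, and the fast system has at least $n$ zombies at time $\tau\le t$. Averaging over $\mathcal F$ and using (2) proves (i).

(ii) Give both systems the same controls, the same contacts and the same coin at each contact. Obtain the slow attempt clocks by thinning the fast ones. We claim that every slow zombie is a fast zombie and that every fast passive is a slow passive.

A node that becomes a slow zombie was not a slow passive, and hence not a fast passive. The same event therefore leaves it a fast zombie. A node that becomes a fast passive was not a fast zombie, and hence not a slow zombie. The same contact therefore leaves it a slow passive. The claim follows by induction over events, and it implies (ii). ∎

#### 3) The bound for every policy

Fix $b\in(a,1-a)$, which is possible when $a<1/2$. For open-loop policies, fix any $b\in(a,1)$ instead. Write $\Lambda=\Lambda_b$. Fix $k>0$ with $k\log(1/\rho)<\mu$, so that
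$$k<\kappa,\qquad k':=\frac{k\log(1/\rho)}{1-\rho}<\alpha .$$
For $\varepsilon\in(0,1)$, let $s_1=s^*+\varepsilon$ and
$$\varphi(s)=\begin{cases}\max\{\psi(s),0\}+\varepsilon\omega(s),&s\le s_1,\\(1-\varepsilon)\psi(s),&s>s_1.\end{cases}$$
Since $\Phi(k)<0$, dominated convergence lets us fix $\varepsilon$ so that
$$\int_{-\infty}^\infty\varphi(s)e^{-ks}\,ds<0.\tag{6}$$

For $0<x\le T$, put
$$Q_r(x)=\mathbb P_r(\theta_b\le T-x),\qquad\bar Q_r(x)=\sup_{r''\in[r_0,r]}Q_{r''}(x).$$
The function $\bar Q_r$ is nondecreasing in $r$, and Lemma 4 gives
$$(1-N^{-c})\bar Q_r-e_N\le Q_r\le\bar Q_r .$$
On $(-\infty,s_1]$ we have $\psi+N^{-c}\omega\le\varphi$ and $\varphi>0$. On $(s_1,\infty)$ we have $\psi+N^{-c}\omega\le(1-\varepsilon/2)\psi<0$. In both ranges, $Q_r(\psi+N^{-c}\omega)\le\bar Q_r\varphi+e_N$. Taking expectations in Lemma 2 yields
$$\mathbb E_rJ\le\int_0^T\bar Q_r(x)\,\varphi(rx-\Lambda)\,dx+CTe^{-\alpha\Lambda}.\tag{7}$$

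We average (7) with the weight $w(r)=(r/r_0)^{-k\Lambda}$, whose integral over $[r_0,r_1]$ is at least $c/\Lambda$. For fixed $x$, let
$$I(x)=\int_{r_0}^{r_1}w(r)\,\bar Q_r(x)\,\varphi(rx-\Lambda)\,dr .$$
The last factor changes from positive to negative at $r_x=(\Lambda+s_1)/x$. There are three cases.

**If $r_x\le r_0$,** then $I(x)\le0$.

**If $r_0<r_x\le r_1(1-\Lambda^{-1/2})$,** the monotonicity of $\bar Q_r$ gives
$$I(x)\le\bar Q_{r_x}(x)\int_{r_0}^{r_1}w(r)\,\varphi(rx-\Lambda)\,dr .$$
Substitute $s=rx-\Lambda$. The lower limit lies in $[-(1-\rho)\Lambda,s_1]$, and the upper limit is at least $\sqrt\Lambda/2$. By the signs of $\varphi$, the last integral is at most a positive multiple of
$$\int_{-(1-\rho)\Lambda}^{\sqrt\Lambda/2}(1+s/\Lambda)^{-k\Lambda}\varphi(s)\,ds.\tag{8}$$
For $s\le0$ in this range, convexity of $y\mapsto-\log(1-y)$ gives $(1+s/\Lambda)^{-k\Lambda}\le e^{k'|s|}$. For $s\ge0$ and $k\Lambda\ge2$,
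$$(1+s/\Lambda)^{-k\Lambda}\le(1+ks/2)^{-2}.\tag{9}$$
Since $|\varphi|\le C\omega$ and $k'<\alpha$, dominated convergence shows that (8) tends to the negative integral (6). As (8) does not depend on $x$, we get $I(x)\le0$ throughout this case.

**If $r_x>r_1(1-\Lambda^{-1/2})$,** then $x\le(\Lambda+C\sqrt\Lambda)/r_1$. Using $\varphi(s)\le Ce^{\alpha s}$,
$$I(x)\le Ce^{C\sqrt\Lambda}\max_{r\in[r_0,r_1]}\exp\Big(-\Lambda\Big[k\log\frac r{r_0}+\alpha\Big(1-\frac r{r_1}\Big)\Big]\Big).$$
The bracket is concave in $r$. Its endpoint values are $\alpha(1-\rho)$ and $k\log(1/\rho)$, and the second is smaller. So $I(x)\le Ce^{C\sqrt\Lambda}\rho^{k\Lambda}$.

Combining the three cases with (7),
$$\inf_r\mathbb E_rJ\le C\Lambda Te^{C\sqrt\Lambda}\rho^{k\Lambda}+CTe^{-\alpha\Lambda}=N^{-(1-b)k\log(1/\rho)+o(1)},$$
uniformly over policies. Letting $b\downarrow a$ and $k\log(1/\rho)\uparrow\mu$ proves the upper bounds in Theorem 1.

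#### 4) Matching attacks

Now fix $b\in(0,a)$ and put $\Lambda=\Lambda_b$. Both attacks use a single burst of size $N^b$ at time $T-D$, so both are open-loop.

**The cautious attack** takes $D=(\Lambda+s^*-1)/r_1$. For every $r$,
$$-(1-\rho)\Lambda-C\le rD-\Lambda\le s^*-1 .$$
The integrand of (4) is then at least $c\,\omega(rx-\Lambda)$, and so $\mathbb E_rJ\ge ce^{-\alpha(1-\rho)\Lambda}$.

**The betting attack** is needed only when $\kappa\log(1/\rho)<\alpha(1-\rho)$. Choose $k\in(\kappa,\alpha)$ with $k\log(1/\rho)<\alpha$. Let $x_1=(\Lambda-\sqrt\Lambda)/r_1$, and draw $D\in[x_1,T]$ with
$$\mathbb P(D\ge x)=(x/x_1)^{-k\Lambda},\qquad x_1\le x\le T .$$
Take the expectation of (4) and substitute $s=rx-\Lambda$. The part with $s<-\sqrt\Lambda$ is positive and may be dropped. The upper limit is $rT-\Lambda\ge b\log N>s^*$, so extending the integral to infinity only lowers it. Thus
$$\mathbb E_rJ\ge\frac1r\Big(\frac{rx_1}\Lambda\Big)^{k\Lambda}\int_{-\sqrt\Lambda}^\infty(1+s/\Lambda)^{-k\Lambda}(\psi-N^{-c}\omega)(s)\,ds-Ce^{-\alpha\Lambda}.$$
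On $[-\sqrt\Lambda,0]$ we have $(1+s/\Lambda)^{-k\Lambda}\le e^{k|s|+k}$. Together with (9) and dominated convergence, this shows that the integral tends to $\Phi(k)>0$. Also, $(rx_1/\Lambda)^{k\Lambda}\ge\rho^{k\Lambda}e^{-C\sqrt\Lambda}$. Hence
$$\inf_r\mathbb E_rJ\ge N^{-(1-b)k\log(1/\rho)-o(1)} .$$
Taking the better attack, and letting $b\uparrow a$ and $k\downarrow\kappa$, completes the proof of Theorem 1. ∎

## V. Numerical Illustration

We evaluate the formulas for $f(y)=y$ and $g(y)=\lambda y^2$ with $\lambda>1$, where $\alpha=1$. The substitution $y=\sigma(s)$ gives
$$\Phi(k)=\int_0^1(1-\lambda y)\,y^{-k}(1-y)^{k-1}\,dy=\Gamma(k)\Gamma(1-k)\big(1-\lambda(1-k)\big).$$
So $\kappa=1-1/\lambda$.

Take $\lambda=2$, for which $K=1-\log2$, and suppose that the rate is known within a factor of two. Then $\mu=\frac12\log2$. The table lists the resulting asymptotic orders, with exponents rounded and $N^{o(1)}$ factors omitted from the powers of $N$.

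| Germinators | Open-loop policies | All policies |
|---|---|---|
| $N^{0.25}$ | $N^{-0.260}$ | $N^{-0.260}$ |
| $N^{0.45}$ | $N^{-0.191}$ | $N^{-0.191}$ |
| $N^{0.55}$ | $N^{-0.156}$ | $(\log N)^{-3}$ |
| $N^{0.60}$ | $N^{-0.139}$ | $(\log N)^{-1}$ |
| $N^{0.70}$ | $N^{-0.104}$ | constant |

In every row, an attacker who knows $r$ obtains $(1-\log2)/r+o(1)$.

## VI. Future Directions

The exact order of $V_N$ remains open at $a=1/2$ and at integer $\chi$. Our bounds also assume that a contact reveals only a label and a state. They do not cover zombies that carry records of their own encounters, or heterogeneous mixing.

For a defender, the results suggest that keeping the secondary spreading rate uncertain has a value of its own. A natural next step is a game in which the defender pays to randomize that rate over time.

## Appendix A. Proof of the upper bounds in Theorem 2

Let $a\ge1/2$. Lemma 2 gives $V_N\le C$. It remains to prove $V_N\le C(\log N)^{-j}$ for every integer $j\ge1$ such that
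$$\lambda:=\rho^{-1/j}>\frac a{1-a}.$$
This condition means $j<\chi$ when $a>1/2$, and it holds for all $j$ when $a=1/2$.

#### 1) Success and overspread

Choose $\eta>0$ with
$$\lambda(1-a-2\eta)>a+3\eta.\tag{10}$$
Put $b=a+\eta$, $b'=1-a-\eta$ and $\ell=rD_b-\Lambda_b$. By Lemma 2, the following hold w.o.p.:

- $J\le C$;
- $J\le N^{-c}$ if $\ell<-\eta\log N$;
- $J\le-c\log N$ if $\ell\ge\eta\log N$.

With $A(r)=\mathbb P_r(\ell\ge-\eta\log N)$ and $B(r)=\mathbb P_r(\ell\ge\eta\log N)$, it follows that
$$\mathbb E_rJ\le CA(r)-cB(r)\log N+N^{-c}.\tag{11}$$

#### 2) Success at one rate forces overspread at the next

Let $r$ and $r'=\lambda r$ lie in $[r_0,r_1]$, and set $t=T-(1-a-2\eta)(\log N)/r$. Since $b'<b$,
$$A(r)=\mathbb P_r(\theta_b\le t)\le\mathbb P_r(\theta_{b'}\le t).$$
Since $b'<1-a$, Lemma 4(i) gives $\mathbb P_{r'}(\theta_{b'}\le t)\ge A(r)/2-e_N$.

Put $h=((b-b')\log N+1)/r'$. By (10),
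$$r'(T-t-h)-\Lambda_b=\big[\lambda(1-a-2\eta)-a-\eta\big]\log N-1\ge\eta\log N .$$
In particular, $t+h<T$. At rate $r'$, on the event $\theta_{b'}\le t$, the lower bound in Lemma 1 gives $\theta_b\le\theta_{b'}+h$ w.o.p., whatever the attacker does. Then $\ell\ge\eta\log N$, and so
$$B(r')\ge A(r)/2-e_N.\tag{12}$$

#### 3) Iteration

We may assume that $\mathbb E_rJ\ge0$ for all $r$, since otherwise the policy already satisfies the bound. Then (11) at rate $\lambda r$, together with (12), gives
$$A(r)\le\frac{C\,A(\lambda r)}{\log N}+N^{-c}.$$
Apply this at $r_0,\lambda r_0,\dots,\lambda^{j-1}r_0$, and use $A(r_1)\le1$. We obtain $A(r_0)\le C(\log N)^{-j}$. By (11), $\mathbb E_{r_0}J\le C(\log N)^{-j}$. ∎

## Appendix B. Proof of the lower bounds in Theorem 2

Let $a>1/2$, $j=\lfloor\chi\rfloor$ and $q=\rho^{1/(j+1)}$. Then $(1-a)/a<q<1$, so we may fix $\eta>0$ with
$$(1+q)(a-2\eta)\ge1.\tag{13}$$
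In particular, $1-a+2\eta<a-2\eta$.

#### 1) An attack for rates in $[qR,R]$

For $R\in[r_0,r_1]$, define the attack $\mathcal A(R)$ as follows.

1. At time $t_1=T-(a-2\eta)(\log N)/R$, start a burst of size $n_1=N^{1-a+\eta}$.
2. For $i=1,2$, let $Y_i$ be the number of contacts with zombies during $[t_1+i,t_1+i+1]$. Stop if either count is zero.
3. At time $t_2=t_1+3$, compute
$$\hat r=\log(Y_2/Y_1),\qquad n_2=N\exp\big(s^*-\hat r(T-t_2)\big).$$
If $N^{1-a+3\eta/2}\le n_2\le N^{a-\eta}$, start a burst of size $n_2$. Take no further action.

We claim that:

- **(a)** if $qR\le r\le R$, then $J\ge K/r-o(1)$ w.o.p.;
- **(b)** if $r\le R$, then $J\ge0$ w.o.p.;
- **(c)** for every $r$, $J\ge-C\log N$.

Claim (c) holds because nothing happens before $t_1$. For the other two, let $r\le R$. By Lemma 3, the rate of contacts with zombies on $[t_1+1,t_2]$ is w.o.p.
$$\beta mZ(t)=(1+O(N^{-c}))\,\beta N^\eta e^{r(t-t_1)} .$$
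By (1), each $Y_i$ is w.o.p. within $N^{2\eta/3}$ of the integral of this rate over its interval. Hence $\hat r=r+O(N^{-c})$, and
$$n_2=(1+o(1))\,Ne^{s^*-r(T-t_2)}=\Theta\big(N^{1-(r/R)(a-2\eta)}\big).\tag{14}$$
The last exponent is at least $1-a+2\eta$. If $r\ge qR$, it is also at most $a-2\eta$ by (13), so the second burst takes place.

Suppose that the second burst takes place. Then $z(t_2)=O(n_1)\le n_2N^{-\eta/3}$, so Lemma 3 applies to it with $\eta/3$ in place of $\eta$. By (14), $r(T-t_2)-\log(N/n_2)=s^*+o(1)$, and thus (4) equals $K/r-o(1)$. The damage before $t_2$ is nonnegative because $Z=o(1)$ there.

Suppose instead that it does not take place. Then Lemma 3 gives $Z\le2N^{-\eta}$ throughout, so $J\ge0$. This proves (a) and (b).

If $\chi<1$, then $j=0$ and $qr_1=r_0$. By (a) and (5), $\mathcal A(r_1)$ achieves $K/r+o(1)$ at every rate.

#### 2) Mixing the attacks

In general, put $R_i=q^ir_1$ for $0\le i\le j$. Run $\mathcal A(R_i)$ with probability $p_i$ proportional to $(\varepsilon/\log N)^i$, where $\varepsilon>0$ is a small constant.

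Every $r\in[r_0,r_1]$ lies in some interval $[qR_i,R_i]$. Apply (b) to the indices below $i$, (a) to $i$, and (c) to the indices above $i$. This gives
$$\mathbb E_rJ\ge p_i\frac K{2r_1}-C\log N\sum_{i'>i}p_{i'}-e_N\ge p_i\Big(\frac K{2r_1}-2C\varepsilon\Big)-e_N .$$
For small enough $\varepsilon$, the right side is at least $c\,p_j$, which is of order $(\log N)^{-j}$. This completes the proof of Theorem 2. ∎
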